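\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\KL}{\mathcal{KL}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sinkhorn Algorithm with Three Constraints\\ Takes Exponential Time to Make Gradients Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishchenko identified Sinkhorn algorithm with stochastic mirror descent on a Kullback--Leibler penalty and proposed to use this view beyond two constraints. We show that one more constraint can have an exponential price. The sup-norm of the stochastic gradients is the largest log-ratio between a marginal entry and its target. With two marginals, mirror descent brings it below 1 in $O(R^2)$ iterations, where $R$ measures the cost relative to the regularization. With three uniform marginals, it can stay above 1 for $e^{\Omega(R)}$ iterations, and this is tight. A second family of $N\times N\times N$ problems, of polynomial bit size, requires $2^{\Omega(N)}$ iterations. Each example works for all orders of the constraints at once, and also for damped and simultaneous updates. Bregman proximal steps need only $O(R^2)$ iterations, so they give an exponential advantage.
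\end{abstract}

\section{Introduction}
Entropy-regularized optimal transport with $n$ marginals~\cite{cuturi,benamou} is the problem
\begin{align}
\min_X \KL(X\|X^0)\quad\text{s.t.}\quad A_iX=b_i,\quad i=1,\dots,n, \label{eq:pb}
\end{align}
where $X^0=\exp(-C/\gamma)$ is an $N\times\dots\times N$ tensor, $A_iX$ is the $i$-th marginal of $X$, the $b_i$ are positive probability vectors, and $\KL(x\|y)=\sum (x\log\frac xy-x+y)$. Its usual difficulty parameter is
\begin{align*}
R\eqdef\max\{1,\|\log (X^0/P)\|_\infty\},\qquad P\eqdef b_1\otimes\dots\otimes b_n .
\end{align*}
For uniform marginals, $R=O(\|C\|_\infty/\gamma+n\log N)$.

Mishchenko~\cite{mishchenko} observed that a Sinkhorn step is an entropic mirror step on $f_i(X)\eqdef\KL(A_iX\|b_i)$, a function that is 1-smooth relative to the entropy~\cite{bbt}. From this he derived a full-gradient method, Pinkhorn, and an extension to more constraints. He left open whether Bregman proximal operators give an advantage. Relative smoothness treats $n=2$ and $n=3$ alike, so one may hope that guarantees for two constraints carry over up to constants. We prove that for the size of the gradients this fails by an exponential margin.

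Two kinds of upper bounds are known. For the $\ell_1$ error of the marginals, the number of iterations is polynomial in $R$ and the inverse accuracy, both for $n=2$~\cite{awr} and for larger $n$~\cite{lin}. Entrywise control follows from linear convergence, where the general rates have the form $1-e^{-O(R)}$~\cite{franklin,carlier,kostic}. The lower bounds of~\cite{kk,he1,he2,he3} concern two marginals and are polynomial in $N$, $R$ and the inverse accuracy. The closest one to ours is due to He~\cite{he3}: methods with bounded logarithmic updates may need $\Omega(N)$ steps to reach error $N^{-2}$. For general relatively smooth functions, oracle lower bounds of order $1/k$ on the objective value are given in~\cite{dragomir,aguirre}. We know of no earlier superpolynomial lower bound for Sinkhorn algorithm at constant accuracy, even for the cyclic order.

\subsection{Mirror descent}
Let $V_1,\dots,V_n$ be the disjoint index sets of the tensor. An entry $e$ consists of one index from each set. For $v\in V_i$, write $b_v$ for the coordinate of $b_i$ and put $g_v(X)\eqdef\log\frac{(A_iX)_v}{b_v}$. The gradient $\nabla f_i(X)$ equals $g_v(X)$ at every entry containing $v$. We study the iteration $\log X^{k+1}=\log X^k-\sum_i\eta_i^k\nabla f_i(X^k)$, that is,
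\begin{align}
X^k_e=X^0_e\exp\Big(\sum_{v\in e}y^k_v\Big),\qquad y^0=0,\qquad y_v^{k+1}=y_v^k-\eta_i^k g_v(X^k)\quad (v\in V_i). \label{eq:md}
\end{align}
A run is \emph{admissible} if $\eta^k\in[0,1]^n$ and $\sum_i\eta_i^k\le2$ for all $k$. The stepsizes may otherwise be chosen in any way, with full knowledge of the problem.

Unit vectors $\eta^k$ give Sinkhorn algorithm in cyclic, random, greedy or any other order. The choice $\eta^k=(\eta,\dots,\eta)$ gives Pinkhorn. The bound on the sum excludes no stable constant stepsize of Pinkhorn: if $X^*$ solves~\eqref{eq:pb}, one step maps $e^sX^*$ to $e^{(1-n\eta)s}X^*$.

\subsection{Gradient norm}
We measure accuracy by
\begin{align*}
\err(X)\eqdef\max_i\|\nabla f_i(X)\|_\infty=\max_v|g_v(X)|.
\end{align*}
Every scaling of $X^0$ solves~\eqref{eq:pb} for its own marginals. Thus $\err(X^k)\le\varepsilon$ says that $X^k$ is the exact solution for targets that are each within a factor $e^{\varepsilon}$ of the given ones.

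The next lemma records two benchmarks. Both follow from standard arguments.

\begin{lemma}\label{lem:upper}
(i) For $n=2$, Pinkhorn with $\eta\in(0,1)$ satisfies $\err(X^k)\le 4R/\sqrt{\pi\eta(1-\eta)k}$.
(ii) For $n=3$ and $\varepsilon\in(0,1]$, cyclic Sinkhorn reaches $\err\le\varepsilon$ within $e^{O(R)}/\varepsilon^2$ iterations.
\end{lemma}
\begin{proof}
Define
\begin{align}
\Phi_v(y)\eqdef y_v-g_v=-\log\sum_{e\ni v}\frac{X^0_e}{b_v}\exp\Big(\sum_{u\in e\setminus v}y_u\Big). \label{eq:phi}
\end{align}
On each $V_i$, the oscillation (maximum minus minimum) of $\Phi(y)$ is at most $2R$.

(i) For $n=2$ the map $\Phi$ is nonexpansive in the sup-norm. Its fixed point, normalized by $\sum_{V_1}b_ve^{y_v}=1$, has norm at most $2R$. So $\Phi$ preserves a ball of diameter $4R$ containing $0$. By~\cite{csv}, if $\Phi$ is a nonexpansive self-map of a convex set of diameter $D$ in a normed space, then the iterates $y^{k+1}=(1-\eta)y^k+\eta\Phi(y^k)$ satisfy $\|y^k-\Phi(y^k)\|\le D/\sqrt{\pi\eta(1-\eta)k}$.

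(ii) For $k\ge3$, the tensor $X^k$ has mass 1 and $\log(X^k/P)$ has oscillation at most $8R$, so $e^{-8R}\le X^k/P\le e^{8R}$. Let step $k$ treat marginal $i$, and put $a_k=\|A_iX^k-b_i\|_1$. The step lowers $\KL(P\|X^k)$ by $\KL(b_i\|A_iX^k)\ge a_k^2/2$, whence $\sum_{k\ge3}a_k^2\le16R$. It changes entry $v$ of any other marginal by at most $e^{16R}a_kb_v$. Each marginal of $X^{k+2}$ was exact at most two steps earlier, so its relative error is at most $e^{16R}(a_k+a_{k+1})$. Among $r$ disjoint pairs of consecutive steps, one has $a_k+a_{k+1}\le\sqrt{32R/r}$.
\end{proof}

\section{Our results}
Our main result is that the gap between the two parts of Lemma~\ref{lem:upper} is real, and that no admissible choice of order or stepsizes closes it.

\begin{theorem}\label{th:main}
For every sufficiently large integer $d$, there are two instances of~\eqref{eq:pb} with $n=3$ on which every admissible run satisfies
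\begin{align*}
\boxed{\ \err(X^k)\ge1\quad\text{for all }\ 0\le k\le 2^{d/8}.\ }
\end{align*}
\begin{enumerate}
\item[(a)] The first has uniform marginals, $N=2^{O(d)}$ and $0\le C/\gamma\le O(d)$. In particular, $R=O(d)$.
\item[(b)] The second has $N=O(d)$, and all entries of $X^0,b_1,b_2,b_3$ are positive rationals with $O(d^2)$ bits.
\end{enumerate}
\end{theorem}

Let us list some consequences.
\begin{enumerate}
\item By (a) and Lemma~\ref{lem:upper}, the best admissible run reaches $\err<1$ in $e^{\Theta(R)}$ iterations in the worst case for $n=3$, against $O(R^2)$ for $n=2$.
\item For uniform marginals and entries of $X^0$ in $[N^{-O(1)},1]$, Pinkhorn needs $O(\log^2N)$ iterations on matrices and can need $N^{\Omega(1)}$ on three-way tensors.
\item By (b), three-marginal Sinkhorn algorithm does not fit all marginal entries within a factor $2$ in polynomial time, whatever rule selects the next marginal.
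\item The bound holds at every iterate, so no stopping rule helps. The violated entries carry little mass, in agreement with the $\ell_1$ upper bounds.
\end{enumerate}

The idea of the proof is as follows. An entry with three indices makes one potential follow minus the sum of two others, so it can double a speed. Nonexpansiveness forbids this when $n=2$. We make a few heavy potentials drift at speed about $2^{-d}$ and double this speed $d$ times through lighter and lighter indices. Sums of exponentials provide minima and maxima, which keep the potentials of size $O(d)$. The drift stalls unless all three marginals are updated, and every layer repeats the same pattern of residuals. This is why the order does not matter.

Several ingredients have a history. Three-way transportation polytopes encode linear relations, including doubling, in the work of De Loera and Onn~\cite{deloera}. Repeated folding produces exponentially many oscillations in~\cite{klee,telgarsky}. The overlapping phases in part (b) are modelled on redundant number systems~\cite{avizienis}.

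\paragraph{Constants.} We fix a large absolute constant $B$, then an integer $M\ge10$ that is large in terms of $B$, and finally take $d$ large. Put
\begin{gather*}
\beta=1/M,\qquad \kappa=10^{-4},\qquad \Lambda=10^5d,\qquad U=100\Lambda,\\
\ell_j=2^{j+3-d},\qquad \epsilon_j=3^{j-d}/100,\qquad I=[-2^{d/4},2^{d/4}].
\end{gather*}
In the proof, constants in $O(\cdot)$ do not depend on $B$ or $M$, while those in $O_*(\cdot)$ may. A quantity is \emph{negligible} if it is $O_*(8^{-d})$. For example, $Be^{-\kappa\Lambda/2}$ is negligible, and every negligible quantity is $o(\epsilon_1)$.

\subsection{A clock}
Given admissible stepsizes, define three local times by $t_i^0=0$ and $t_i^{k+1}=t_i^k+\eta_i^kr_i^k$. Here, omitting $k$,
\begin{align}
\rho_i=t_2-t_i,\qquad r_2=1-\tfrac12(\rho_1+\rho_3),\qquad r_i=(1-\beta)\rho_i-2\beta r_2\qquad(i=1,3). \label{eq:clock}
\end{align}

\begin{lemma}\label{lem:clock}
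At every step, $\rho_1,\rho_3\in[-1,3]$ and $\frac25\le\max_i|r_i|\le4$.
\end{lemma}
\begin{proof}
We claim that the polygon $\{-1\le\rho_1,\rho_3\le3,\ \rho_1+\rho_3\le\frac72\}$ is invariant. On it, $r_2\in[-\frac34,2]$ and $r_1=\rho_1-\beta(2-\rho_3)$. The update is affine in $\eta$, so it suffices to check the nonzero $0/1$ vectors with at most two ones. Up to exchanging $1$ and $3$, the new pair $(\rho_1,\rho_3)$ is
\begin{align*}
(1,0,0):&\ \ \big(\beta(2-\rho_3),\ \rho_3\big), &
(0,1,0):&\ \ \big(1+\tfrac{\rho_1-\rho_3}2,\ 1-\tfrac{\rho_1-\rho_3}2\big),\\
(1,0,1):&\ \ \big(\beta(2-\rho_3),\ \beta(2-\rho_1)\big), &
(1,1,0):&\ \ \big(r_2+\beta(2-\rho_3),\ 1-\tfrac{\rho_1-\rho_3}2\big).
\end{align*}
In each case both coordinates lie in $[-1,3]$ and their sum is at most $3+3\beta$. This proves the claim and the bound $|r_i|\le4$. The lower bound follows from the identity $r_1+r_3+2(1+\beta)r_2=2(1-\beta)$.
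\end{proof}

\subsection{Networks}
A \emph{network} has \emph{cells} arranged in layers $0,\dots,d$, and \emph{gates}, each belonging to one cell. They carry piecewise linear \emph{signals} $s_c(t)$ and $u_G(t)$. For a cell $c$ in layer $j\ge1$:
\begin{itemize}
\item $s_c(t)$ is the minimum of one or two \emph{options}. Each is a constant $\alpha$, or has the form $2u_G(t-1)+\alpha$, with one such option for each gate $G$ of $c$.
\item $u_G(t)$ is the maximum of one or two options. Each is a constant $\alpha$, or has the form $s_p(t)+\alpha$ for a cell $p$ in layer $j-1$. In the latter case $G$ and $c$ \emph{read} $p$.
\end{itemize}
No minimum or maximum has two constant options or reads a cell twice. Layer 0 has two cells $p^\pm$ with signals $\pm\ell_0t$. Layer 1 has two cells $c^\pm$, each with a single gate that reads only $p^\pm$, so that $s_{c^\pm}(t)=\pm\ell_1(t-1)$. We require that there be at most $2^{d/2}$ cells, and that all offsets $\alpha$ and all signals on $I$ be $O_*(d)$.

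The \emph{gap} of an option at time $t$ is its distance from the minimum or maximum in which it appears. The gap of a gate is that of its option. Signals are $8$-Lipschitz, so gaps are $16$-Lipschitz. Let $c$ be in layer $j\ge2$.
\begin{itemize}
\item A cell $p$ is \emph{relevant} for $c$ at $t$ if $c$ has a gate of gap at most $\Lambda$ in which $p$ has gap at most $\Lambda$.
\item The cell $c$ is \emph{regular} at $t$ if it has a gate $G$ reading a cell $p$ such that all other options of $c$ and $G$ have gap greater than $\Lambda$, and $s_p$ is affine with slope $\pm\ell_{j-1}$ on $[t-20,t+20]$.
\end{itemize}
Some of the layers $2,\dots,d-1$ may be declared \emph{loaded}. Such a layer will be only a constant factor heavier than the next one, which is what gives $R=O(d)$ in part (a).

An \emph{envelope} assigns a function $E_c$ on $I$ to each cell $c$ in a layer $j\ge2$. With $E_{c^\pm}\eqdef\epsilon_1$, it must satisfy:
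\begin{enumerate}
\item[(E1)] $\epsilon_j\le E_c\le10B$, and $\log E_c$ is $\kappa$-Lipschitz.
\item[(E2)] If $E_c(t)<B$, then $c$ is regular at $t$.
\item[(E3)] If $p$ is relevant for $c$ at $t$, then $E_p(t)\le0.35E_c(t)$.
\item[(E4)] If layer $j$ is loaded, then $s_c$ is nondecreasing and exactly one gate reads $c$. The cell $c'$ of that gate reads no other cell, and $E_{c'}\le4E_c$.
\item[(E5)] For every $t\in I$, some cell $c$ in layer $d$ has $E_c(t)\le1/50$.
\end{enumerate}

\paragraph{The tensor of a network.} The set $V_2$ consists of the cells and an \emph{anchor} $o_2$. The sets $V_1$ and $V_3$ consist of anchors $o_1,o_3$ and of indices $a_G\in V_1$, $a'_G\in V_3$ for each gate $G$. Let $w_d=2^d$. For $1\le j<d$, let $w_j=M^2w_{j+1}$ if layer $j$ is loaded, and $w_j=16^dw_{j+1}$ otherwise.

Each option of a cell $c$ in layer $j$, or of one of its gates $G$, defines entries of a tensor $Q$:
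\begin{center}
\begin{tabular}{lllll}
option & entries $e$ & owners & weight $w_e$ & $Q_e$\\ \hline
$2u_G(t-1)+\alpha$ in $c$ & $(a_G,c,a'_G)$ & $c$ & $w_j$ & $w_e\exp(-\alpha)$\\
$\alpha$ in $c$ & $(o_1,c,o_3)$ & $c$ & $w_j$ & $w_e\exp(-\alpha)$\\
$s_p(t)+\alpha$ in $G$ & $(a_G,p,o_3)$, $(o_1,p,a'_G)$ & $a_G$, $a'_G$ & $(M-1)w_j$ & $w_e\exp(\alpha)$\\
$\alpha$ in $G$ & $(a_G,o_2,o_3)$, $(o_1,o_2,a'_G)$ & $a_G$, $a'_G$ & $(M-1)w_j$ & $w_e\exp(\alpha)$
\end{tabular}
\end{center}
The targets are
\begin{gather*}
b_{a_G}=b_{a'_G}=Mw_j,\qquad b_{p^\pm}=2(1\pm\ell_0)(M-1)w_1,\\
b_c=\begin{cases}w_j+2(1+\ell_j)(M-1)w_{j+1}&\text{if layer $j$ is loaded,}\\ w_j&\text{otherwise.}\end{cases}
\end{gather*}
Let $S$ be the sum of all these targets and let $W=16^dS$. Choose $b_{o_i}$ so that each $b_i$ has sum $W$. All targets are positive integers. Put $Q_{(o_1,o_2,o_3)}=W$. The remaining \emph{background} entries equal $\exp(-\lambda d)$, where $\lambda=O_*(1)$ is large enough for the estimate stated below.

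The \emph{ideal potentials} at step $k$ are
\begin{align*}
\hat y_c^k=s_c(t_2^k),\qquad \hat y^k_{a_G}=-u_G(t_1^k),\qquad \hat y^k_{a'_G}=-u_G(t_3^k),\qquad \hat y^k_{o_i}=0 .
\end{align*}
We set $X^0_e=Q_e\exp(\sum_{v\in e}\hat y_v^0)$, which does not depend on the stepsizes. Dividing $X^0$ and all targets by $W$ changes no $g_v$, so we postpone this normalization.

\begin{lemma}\label{lem:track}
If the network has an envelope, then every admissible run satisfies $\err(X^k)\ge1$ for all $k\le2^{d/8}$. This remains true if the entries of $X^0$ are multiplied by factors $1+O(16^{-d})$.
\end{lemma}
\begin{proof}
Shift the potentials in~\eqref{eq:md} so that $X^k_e=Q_e\exp(\sum_{v\in e}y^k_v)$, and let $\delta^k=y^k-\hat y^k$. Then $\delta^0=0$. Call the eight indices of the cells and gates in layers 0 and 1 \emph{clock indices}. For both indices $v$ of a gate $G$ of a later cell $c$, define
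\begin{align*}
E_v(t)=0.4E_c(t)+20B\min\{1,\exp(\kappa(\gap_G(t)-\Lambda))\}.
\end{align*}
Every $\log E_v$ is $16\kappa$-Lipschitz. All local times stay in $I$ because $|t_i^k|\le4k$. We prove by induction on $k$ that
\begin{align}
|\delta^k_v|\le\begin{cases}8^{-d}&\text{for anchors,}\\ \epsilon_1&\text{for clock indices,}\\ E_v(t_i^k)&\text{for all other }v\in V_i.\end{cases} \label{eq:ind}
\end{align}
Assume this up to step $k$. Omit the superscript $k$ and write $t=t_2$. By Lemma~\ref{lem:clock}, $E_v(t_i)$ and $E_v(t)$ are within a factor $1.01$ of each other. For an entry $e$ in the table, let $\gap_e$ be the gap of its option. Then
\begin{align}
z_e\eqdef\log\frac{X_e}{w_e}=-\gap_e(t)+O(1)+\sum_{v\in e}\delta_v\le O(B). \label{eq:z}
\end{align}
All potentials are $O_*(d)$, so for large $\lambda$ the background entries of $X$ sum to at most $16^{-d}$. They change each $g_v$ by $O_*(16^{-d})$, as does the perturbation in the statement. Every estimate below allows for such an error. Also, if a layer $j\ge1$ is not loaded, the gates that read one of its cells add only a negligible multiple of $w_j$ to the marginal of that cell.

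For $v\in V_i$, define $\hat g_v$ by $\hat y_v^{k+1}=\hat y_v-\eta_i\hat g_v$, taking the limit $\eta_i\downarrow0$ if $\eta_i=0$. Then $|\hat g_v|\le32$ and
\begin{align}
\delta_v^{k+1}=\delta_v-\eta_i(g_v-\hat g_v). \label{eq:delta}
\end{align}

\emph{Anchors.} Let $\zeta=\sum_i\delta_{o_i}$. The entries other than $(o_1,o_2,o_3)$ have total mass $O_*(S)$, so $g_{o_i}=\zeta+O_*(16^{-d})$. Hence $\zeta^{k+1}=(1-\sum_i\eta_i)\zeta+O_*(16^{-d})$. The same holds at earlier steps, and $|1-\sum_i\eta_i|\le1$. Summing twice gives $|\delta_{o_i}^{k+1}|=O_*((k+1)^216^{-d})\le8^{-d}$.

\emph{Clock indices.} Fix a sign and let $\sigma=\pm\ell_0$. The four indices $p,a,a',c$ with this sign share the entries $(a,p,o_3)$, $(o_1,p,a')$ and $(a,c,a')$. Let $\zeta_e$ be the sum of $\delta_v$ over the clock indices in $e$. Up to negligible terms, $z_e-\zeta_e$ equals $\sigma\rho_1$, $\sigma\rho_3$ and $-2\sigma r_2$ on these entries. In particular $z_e=O(2^{-d})$. Moreover,
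\[
(\hat g_p,\hat g_a,\hat g_{a'},\hat g_c)=\sigma(-r_2,r_1,r_3,-2r_2).
\]
Expanding the logarithms and using~\eqref{eq:clock}, we find that $g_v-\hat g_v$ is the $w$-weighted average of $\zeta_e$ over those of the three entries that contain $v$, up to $O_*(4^{-d})$. For $v=p$ this uses the factor $1+\sigma$ in $b_p$. Therefore
\[
\zeta^{k+1}=\Big(\mathrm{Id}-\sum_i\eta_i\Pi_i\Big)\zeta+O_*(4^{-d}),
\]
where the averaging operators $\Pi_i$ are orthogonal projections of $\mathbb R^3$ in the $w$-weighted inner product. The matrix in brackets is self-adjoint with spectrum in $[-1,1]$. So $\zeta^k=O_*(k4^{-d})$, and~\eqref{eq:delta} gives $|\delta_v^{k+1}|=O_*(2^{d/4}4^{-d})\le\epsilon_1$, since $2^{7/4}>3$.

\emph{Other indices.} Put $D_v=\delta_v-g_v+\hat g_v$. It suffices to show that
\begin{align}
|D_v|\le0.9E_v(t). \label{eq:D}
\end{align}
Indeed, $\delta_v^{k+1}=(1-\eta_i)\delta_v+\eta_iD_v$ and $|t_i^{k+1}-t_i|\le4\eta_i$, so~\eqref{eq:D} gives
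\[
|\delta_v^{k+1}|\le(1-0.09\eta_i)E_v(t_i)\le\exp(-64\kappa\eta_i)E_v(t_i)\le E_v(t_i^{k+1}).
\]

We start with a rough bound. Let $h_v=\log\sum\exp(z_e)$, summed over the one or two entries owned by $v$. One of them has gap zero, so $|h_v|=O(B)$ by~\eqref{eq:z}. Each has weight $(1-O(\beta))b_v$, and the other table entries containing $v$ have total weight $O(\beta)b_v$. Thus $|g_v-h_v|\le1$ for large $M$. Using~\eqref{eq:z} again, we obtain an absolute constant $K$ with
\begin{align}
|D_v|\le K+\max\Big\{\sum_{u\in e\setminus v}|\delta_u|:\ e\text{ owned by }v,\ \gap_e(t)\le\Lambda/2\Big\}. \label{eq:rough}
\end{align}
Now let $v$ be a cell $c$ in layer $j\ge2$, or an index of one of its gates. Envelopes are evaluated at $t$.

\emph{Case 1: $v$ belongs to a gate of gap at least $\Lambda$.} Then $E_v\ge20B$, while~\eqref{eq:rough} and (E1) give $|D_v|\le K+11B$. This proves~\eqref{eq:D} for large $B$. We exclude such $v$ from now on.

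\emph{Case 2: $E_c\ge B/4$.} The indices of a gate of gap at most $\Lambda/2$ have envelope $0.4E_c$ plus a negligible term. So~\eqref{eq:rough} gives $|D_c|\le K+1+0.808E_c\le0.9E_c$ for large $B$. If $v$ is a gate index, every cell appearing in~\eqref{eq:rough} is relevant for $c$. By (E3), for large $B$,
\[
|D_v|\le K+1+1.01\cdot0.35E_c\le0.36E_c\le0.9E_v .
\]

\emph{Case 3: $E_c<B/4$.} By (E2), $c$ is regular. Let $G$ and $p$ be as in that definition, let $a,a'$ be the indices of $G$, and let $\sigma=\pm\ell_{j-1}$ be the slope of $s_p$. Any other gate of $c$ falls under Case 1. The signals $u_G$ and $s_c$ are affine on $[t-10,t+10]$, so
\begin{align}
(\hat g_a,\hat g_c,\hat g_{a'})=\sigma(r_1,-2r_2,r_3). \label{eq:ghat}
\end{align}
The other options of $c$ and $G$ contribute negligibly to $g_a,g_c,g_{a'}$. Up to negligible terms,
\begin{align*}
z_{(a,p,o_3)}=\sigma\rho_1+\delta_a+\delta_p,\qquad z_{(a,c,a')}=-2\sigma r_2+\delta_a+\delta_c+\delta_{a'} .
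\end{align*}
All errors $\delta$ here are $O(E_c)$, and $\ell_j^2=O(\epsilon_j)=O(E_c)$. Hence these values satisfy $z^2=O(BE_c)$.

Write $\approx$ for equality up to $\beta\exp(O(B))E_c$ plus a negligible term. For large $M$ and $d$, this error is below $0.001E_c$. If probabilities $\pi_0,\pi_1,\pi_2$ satisfy $1-\pi_0=O(\beta)$, and $z_i^2=O(BE_c)$, then
\begin{align}
\log\sum_i\pi_i\exp(z_i)\approx\sum_i\pi_iz_i . \label{eq:mix}
\end{align}
Indeed, the difference lies between $0$ and $\sum_i\pi_i(\exp(z_i-z_0)-1-(z_i-z_0))$. Applying this with probabilities $1-\beta$ and $\beta$ gives
\[
g_a\approx(1-\beta)\sigma\rho_1-2\beta\sigma r_2+\delta_a+\delta_p=\hat g_a+\delta_a+\delta_p .
\]
So $D_a\approx-\delta_p$, and (E3) gives $|D_a|\le0.36E_c\le0.9E_a$. The same holds for $a'$.

For the cell, we claim that $g_c\approx z_{(a,c,a')}$. This is immediate if layer $j$ is not loaded. If it is loaded, (E4) shows that $2\sigma=\ell_j$ and $E_{c'}\le4E_c<B$. So $c'$ is regular, through the gate that reads $c$. The two entries of that gate containing $c$ have $z=\ell_j\rho_1+O(E_c)$ and $z=\ell_j\rho_3+O(E_c)$. Put
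\[
\bar w=w_j+2(M-1)w_{j+1},\qquad \pi=1-w_j/\bar w=O(\beta),
\]
so that $b_c=\bar w(1+\pi\ell_j)$. Apply~\eqref{eq:mix} with probabilities $1-\pi,\frac\pi2,\frac\pi2$, and use $\log(1+\pi\ell_j)\approx\pi\ell_j$. Since $\frac12(\rho_1+\rho_3)=1-r_2$,
\[
g_c\approx-(1-\pi)\ell_jr_2+\pi\ell_j(1-r_2)-\pi\ell_j+\delta_a+\delta_c+\delta_{a'}=-\ell_jr_2+\delta_a+\delta_c+\delta_{a'},
\]
as claimed. Thus $D_c\approx-\delta_a-\delta_{a'}$ and $|D_c|\le0.81E_c$. This proves~\eqref{eq:D} and completes the induction.

Finally, at any step $k\le2^{d/8}$, take a cell $c$ in layer $d$ with $E_c(t)\le1/50$, using (E5). Case 3 applies with $|\sigma|=\ell_{d-1}=4$. By~\eqref{eq:ghat} and Lemma~\ref{lem:clock}, some $v\in\{a,c,a'\}$ has $|\hat g_v|\ge1.6$. For this $v$ we have $|g_v-\hat g_v|=|\delta_v-D_v|\le2E_c(t)\le0.04$, so $|g_v|\ge1$.
\end{proof}

\subsection{The two examples}
\begin{proof}[Proof of Theorem~\ref{th:main}]
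We construct two networks with envelopes and apply Lemma~\ref{lem:track}. In layer 2, condition (E3) follows from (E1). We will also use that an index can be split into copies that share its target and its slice of $X^0$ equally. Throughout any run, each copy has the same $g_v$ as the original index.

\emph{(a) One amplifier for each moment.} For each integer $T\in I$, take a chain of cells $c_2,\dots,c_d$ with one gate each, and with signals
\begin{gather*}
u_2(t)=\max\{s_{c^+}(t)-\ell_1T,\,-U\},\qquad u_j(t)=\max\{s_{j-1}(t),\,-U\}\quad(j\ge3),\\
s_j(t)=\min\{2u_j(t-1),\,2U\}.
\end{gather*}
By induction, $s_j(t)$ is $\ell_j(t-j-T)$ truncated to $[-2U,2U]$. There are $O(d2^{d/4})$ cells. Declare the layers $2,\dots,d-1$ loaded, and set
\[
E_{c_j}(t)=\epsilon_j+B\min\{\xi_j,3\}^2,\qquad \xi_j=\ell_j|t-T|/U .
\]
The derivative of $\log E_{c_j}$ is at most $(\ell_j/U)\sqrt{B/\epsilon_j}\le80\sqrt B/U\le\kappa$ in absolute value, which gives (E1).

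If $\xi_j<1$, the nonconstant option of the gate of $c_j$ stays in $[-0.51U,0.51U]$ on $[t-20,t+20]$. So $c_j$ is regular, which gives (E2).

For (E3), let $j\ge3$. If $\xi_j\le3$, then $E_{c_{j-1}}\le E_{c_j}/3$. If $\xi_j>3$ and $t<T$, then $s_{j-1}(t)\le-1.49U$, so $c_{j-1}$ has gap greater than $\Lambda$ in the gate. If $\xi_j>3$ and $t>T$, then $s_{j-1}(t-1)\ge1.49U$, so the gate has gap greater than $\Lambda$. In the last two cases $c_{j-1}$ is not relevant.

Condition (E4) holds because $\xi_{j+1}=2\xi_j$ and $\epsilon_{j+1}=3\epsilon_j$. For (E5), choose the chain with $|t-T|\le1$.

Here $W=2^{O_*(d)}$. Normalize by $W$ and split each index $v$ into as many copies as its integer target. The marginals become uniform on $N=W$ points, and all entries of $X^0$ lie in $[2^{-O_*(d)},1]$. Since $B$ and $M$ are fixed, this proves (a).

\emph{(b) Eight waves in each layer.} Let $\|x\|$ be the distance from $x$ to $8\mathbb Z$, and define phases
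\[
\theta_j(t)=\ell_j(t-j)/U+2^{j-3},\qquad\text{so that}\qquad\theta_j(t)=2\theta_{j-1}(t-1).
\]
Layer $j\ge2$ has cells $(j,q)$ for $q\in\{0,\dots,7\}$, with the second label read modulo 8. No layer is loaded. We arrange that
\begin{align}
s_{(j,q)}(t)=U\|\theta_j(t)-q\|\qquad\text{for }|t|\le2^{d/2}-j. \label{eq:wave}
\end{align}
For $j=2$, the phase is $\frac12+o(1)$ on this range. So the right side equals $2s_{c^\pm}(t-1)$ plus a constant, and one gate with one option suffices. These cells are regular at all $t\in I$.

For $j\ge3$, let $h=1$ if $q$ is even and $h=\frac12$ if $q$ is odd. The cell has one gate for each \emph{centre} $\chi\in\{\frac q2,\frac q2+4\}$, and
\[
u_\chi=\max\{s_{(j-1,\chi+h)},\ s_{(j-1,\chi-h)}\},\qquad s_{(j,q)}(t)=\min_\chi\{2u_\chi(t-1)-2hU\}.
\]
If $\|\theta_{j-1}-\chi\|=x$, the two options of this gate are $U|x-h|$ and $U\|x+h\|$. The second is the larger, so $u_\chi/U-h=\min\{x,8-2h-x\}$.

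At time $t-1$, the two centres are at distances $\Delta$ and $4-\Delta$ from the phase, for some $\Delta\in[0,2]$. The near gate attains the minimum, with value $2U\Delta=U\|\theta_j(t)-q\|$. This proves~\eqref{eq:wave}. The far gate has gap at least $4U\min\{2-\Delta,1\}$. A bounded shift of time changes phases by $o(1)$, so at time $t$ the smaller option of the near gate has gap $2U(\min\{\Delta,h\}+o(1))$.

For $c=(j,q)$, set
\[
Z_c=\{t\in\mathbb R:\|\theta_j(t)-q\|\notin(0.1,3.9)\},\qquad E_c(t)=\epsilon_j+B\exp(-\kappa\dist(t,Z_c)).
\]
Condition (E1) is clear, and (E4) is vacuous.

For (E3), let $j\ge3$. A gate of gap at most $\Lambda=U/100$ has its centre at distance at most $2.01$ from the phase. Its signal therefore lies in $[0.5U,3.01U]$, and every relevant cell $p$ has $s_p(t)\in[0.49U,3.01U]$. Hence $\dist(t,Z_p)\ge\Lambda$, and $E_p(t)$ is $\epsilon_j/3$ plus a negligible term.

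For (E2), suppose $E_c(t)<B$. Then $t\notin Z_c$, so $0.05<\Delta<1.95$. Both gaps computed above exceed $\Lambda$. The selected input is relevant, so it is away from its extreme values $0$ and $4U$, and it is affine on $[t-20,t+20]$.

For (E5), choose $q$ with $\|\theta_d(t)-q\|\in[1.5,2.5]$. Then $\dist(t,Z_{(d,q)})\ge\Lambda$.

This network has $O(d)$ indices, and $W=2^{O_*(d^2)}$. The entries of $X^0$ lie in $[2^{-O_*(d)},W]$, and Lemma~\ref{lem:track} lets us round them to $4d$ significant bits. Normalize by $W$ and split anchors to make the three index sets equal in size. This proves (b).
\end{proof}

\subsection{Proximal methods}
The examples are not hard for every method. Consider the Bregman proximal operator
\[
\prox_{\tau f_i}(X)\eqdef\argmin_Z\{\tau f_i(Z)+\KL(Z\|X)\},
\]
which costs as much as one Sinkhorn step. Applying these operators cyclically with Dykstra's correction gives the scaling algorithm for unbalanced transport~\cite{chizat,beier}. We use it on the balanced problem, following the principle that regularization helps to make gradients small~\cite{nesterov}.

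\begin{proposition}\label{prop:prox}
Let $n=3$, $\varepsilon\in(0,1]$ and $\tau=10R/\varepsilon$. The proximal method returns a scaling $X$ of $X^0$ with $\err(X)\le\varepsilon$ after $O\big(\frac R\varepsilon(R+\log\frac1\varepsilon)\big)$ steps.
\end{proposition}

The method and the proof are in the supplementary material. On the instance of Theorem~\ref{th:main}(a), it reaches $\err\le\frac12$ in $O(d^2)$ steps, while every admissible run of mirror descent needs more than $2^{d/8}$. For the gradient norm, this answers the question of~\cite{mishchenko}: proximal operators give an exponential advantage.

Our lower bound concerns the iterates of~\eqref{eq:md}. It does not cover updates of single indices as in Greenkhorn, stepsizes $\eta_i>1$, averaged iterates, or momentum as in accelerated Pinkhorn. We have made no attempt to optimize the constants.

\begin{thebibliography}{99}
\bibitem{aguirre} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
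\bibitem{awr} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem{avizienis} A.~Avizienis. Signed-digit number representations for fast parallel arithmetic. \emph{IRE Trans. Electronic Computers}, 1961.
\bibitem{bbt} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 2017.
\bibitem{beier} F.~Beier, J.~von Lindheim, S.~Neumayer, and G.~Steidl. Unbalanced multi-marginal optimal transport. arXiv:2103.10854, 2021.
\bibitem{benamou} J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 2015.
\bibitem{carlier} G.~Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. \emph{SIAM J. Optim.}, 2022.
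\bibitem{chizat} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.}, 2018.
\bibitem{csv} R.~Cominetti, J.~A. Soto, and J.~Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 2014.
\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{deloera} J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.}, 2006.
\bibitem{dragomir} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 2022.
\bibitem{franklin} J.~Franklin and J.~Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra Appl.}, 1989.
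\bibitem{he1} K.~He. Phase transition of the Sinkhorn--Knopp algorithm. arXiv:2507.09711, 2025.
\bibitem{he2} K.~He. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787, 2026.
\bibitem{he3} K.~He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.
\bibitem{kk} B.~Kalantari and L.~Khachiyan. On the rate of convergence of deterministic and randomized RAS matrix scaling algorithms. \emph{Oper. Res. Lett.}, 1993.
\bibitem{klee} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, 1972.
\bibitem{kostic} V.~Kostic, S.~Salzo, and M.~Pontil. Convergence of batch Greenkhorn for regularized multimarginal optimal transport. arXiv:2112.00838, 2021.
\bibitem{lin} T.~Lin, N.~Ho, M.~Cuturi, and M.~I. Jordan. On the complexity of approximating multimarginal optimal transport. \emph{JMLR}, 2022.
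\bibitem{mishchenko} K.~Mishchenko. Sinkhorn algorithm as a special case of stochastic mirror descent. arXiv preprint, 2019.
\bibitem{nesterov} Yu.~Nesterov. How to make the gradients small. \emph{Optima}, 88, 2012.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\end{thebibliography}

\clearpage
\appendix
\part*{Supplementary Material}
\section{The proximal method and its analysis}
Start from $y=0$ and cycle through $i=1,2,3$. Remove the potentials of block $i$ from the current tensor and apply $\prox_{\tau f_i}$. In the notation of~\eqref{eq:phi}, this is
\[
y_v\leftarrow\frac{\tau}{1+\tau}\Phi_v(y)\qquad(v\in V_i).
\]

\begin{proof}[Proof of Proposition~\ref{prop:prox}]
Let $X(y)$ be the scaling of $X^0$ with potentials $y$. For $v\in V_i$, put $\mu_v=(A_iX(y))_v$ and $\nu_v=b_ve^{-y_v/\tau}$. The method is cyclic block minimization of the convex coercive function
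\[
F(y)=\sum_eX_e(y)+\tau\sum_v\nu_v,\qquad \partial_vF=\mu_v-\nu_v .
\]
Let $y^*$ be its minimizer and $F^*=F(y^*)$. Every block of $y^*$ and of each iterate has oscillation at most $2R$.

\emph{The limit.} At $y^*$ we have $\mu=\nu$. So $\sum_{V_i}\nu_v$ equals the total mass $Z$ of $X(y^*)$ for each $i$, which gives $|y_v^*+\tau\log Z|\le2R$. Substituting this into the definition of $Z$ yields $(1+3\tau)|\log Z|\le7R$. Thus $\|y^*\|_\infty\le5R$ and $\err(X(y^*))=\|y^*\|_\infty/\tau\le\varepsilon/2$.

\emph{Bounded iterates.} After the first step, $\|y\|_\infty\le R$ and $F\le8\tau$, and $F$ never increases. Together with the oscillation bound, the second term of $F$ gives $y_v\ge-O(\tau)$. The first term then gives $y_v\le O(\tau)$. On this box, $\nu_v=\Theta(b_v)$ and $\nabla^2F\succeq\frac{2c}\tau\operatorname{diag}(b)$ for an absolute $c>0$. Therefore
\begin{align}
F(y)-F^*&\le\sum_v\Big(|\mu_v-\nu_v|\,|y_v-y_v^*|-\frac c\tau b_v|y_v-y^*_v|^2\Big)\notag\\
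&\le O(\tau)\sum_v\min\Big\{|\mu_v-\nu_v|,\frac{(\mu_v-\nu_v)^2}{\nu_v}\Big\}
\le O(\tau)\sum_v(\sqrt{\mu_v}-\sqrt{\nu_v})^2. \label{eq:pl}
\end{align}

\emph{Linear convergence.} Let $\theta=1/(1+\tau)\le\frac12$. A step on block $i$ replaces both $\mu_v$ and $\nu_v$ by $\mu_v^\theta\nu_v^{1-\theta}$ for $v\in V_i$. Since $\mu^\theta\nu^{1-\theta}\le2\theta\sqrt{\mu\nu}+(1-2\theta)\nu$, it lowers $F$ by at least
\[
H\eqdef\sum_{v\in V_i}(\sqrt{\mu_v}-\sqrt{\nu_v})^2 .
\]
It also moves $\sqrt X$ by at most $\sqrt H$ in the Euclidean norm, and hence moves each $\sqrt{A_lX}$ by at most $\sqrt H$. Each block has $\mu=\nu$ right after its update. So at the end of a sweep, the last sum in~\eqref{eq:pl} is at most a constant times the decrease of $F$ during that sweep. Each sweep thus multiplies $F-F^*$ by at most $1-\Omega(1/\tau)$.

\emph{Entrywise accuracy.} Strong convexity gives $\sum_vb_v(y_v-y_v^*)^2\le O(\tau)(F-F^*)$. On the segment from $y$ to $y^*$ the oscillation bounds hold, so $|\partial_u\Phi_v|\le e^{O(R)}b_u$. One further sweep therefore gives
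\[
\|y-y^*\|_\infty\le e^{O(R)}\sqrt{\tau(F-F^*)},
\]
with $F$ evaluated before that sweep. The right side is at most $\varepsilon/6$ after $O(\tau(R+\log\frac\tau\varepsilon))$ sweeps. Each $g_v$ is $3$-Lipschitz in $y$ for the sup-norm, so at that point $\err(X(y))\le\varepsilon$.
\end{proof}

\end{document}
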